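# A Short Proof That Balinski's Labelling Obtains a Maximum Matching

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper gives a short proof of the main result of Balinski [1]: his labelling algorithm finds a maximum matching in any graph on $m$ vertices, and assigns at most $m^3$ labels in doing so. The algorithm is unchanged, and the proof covers every choice its rules allow. Balinski's analysis rests on a structure theorem, proved by an induction with many cases over pairs of branches. The present proof consists of two lemmas and a count of edges. It uses neither that theorem, nor shrinking, nor Berge's theorem on augmenting paths.

Section 2 reviews earlier work, Section 3 states the rules, and Section 4 contains the whole proof. Section 5 derives the structure theorem [1, Theorem 4] from the same two lemmas. Its parts (ii) and (iii) are obtained as stated. Its part (i) is false as printed; we give a counterexample and prove a corrected form.

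## 2. THE PROBLEM

Let $G$ be a finite simple graph. A *matching* $M$ is a set of pairwise disjoint edges. If $(x,y)\in M$, then $y$ is the *mate* of $x$, written $\bar x$. A vertex without a mate is *exposed*. The problem is to find a matching of the greatest possible size, $\nu(G)$.

A simple path is *alternating* if its edges lie by turns in and out of $M$. If it joins two exposed vertices, exchanging its two kinds of edges enlarges $M$. A proof that a search for such paths is valid must show two things: the recorded paths never repeat a vertex, and a search which fails has overlooked nothing.

Edmonds [3] settled both points by shrinking odd cycles, or blossoms. Witzgall and Zahn [8] and Gabow [4], like Balinski, avoid shrinking by encoding the alternating paths in the given graph. Closest to Balinski's order of search is the depth-first method of Gabow and Tarjan [6], analyzed in detail in [5] and [7]. The proof in [5] takes its paths from the nested blossom structure, and then uses a sequence of lemmas on an ordered search tree to show that no blossom is missed. Blum [2] dispenses with blossoms, but proves his paths simple by a simultaneous induction on three invariants. These later methods aim at faster running times, which are not our concern.

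Here each point is settled by comparing exponents with a single threshold. A rerouted path is simple because its first part lies above the threshold and its second part does not (Lemma 1). Nothing is overlooked because, once work above a threshold stops, no vertex then labelled can change and still remain above it (Lemma 2). No search tree or family of blossoms is needed.

Several ingredients are not new. The parity and monotonicity assertions in Lemma 1 are essentially Balinski's Lemmas 1 and 2, and are proved again here. The observation that a finished vertex has no undiscovered neighbor is standard for depth-first search, and is used in [1] and [5]. The final count is Edmonds' odd-set argument [3]. The simplification comes from the threshold arguments, chiefly Lemma 2.

## 3. LABELLING

The algorithm starts from any matching $M$ and performs a sequence of *searches*. During a search, each labelled vertex $x$ carries an integer *exponent* $e(x)\ge0$ and a label with two components. The first component, if present, is a vertex $f(x)$, which we call the *pointer* of $x$. The second, if present, is $\bar x$. The root of the search is an exception, described in Rule 0. The signs $+$ and $-$ denote a present and an absent component.

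Following Edmonds, we call a labelled vertex *outer* if its second component is present, and *inner* otherwise. An outer vertex is *usable* if it has an unlabelled neighbor or an outer neighbor of smaller exponent.

**Rule 0.** *Choose an exposed vertex $r$, the root. Give it the label $[r,r]$ and the exponent $0$.*

The path $P(x)$ of an outer vertex is read from the current labels:
$$P(r)=r,\qquad P(x)=x,\ \bar x,\ P(f(\bar x))\quad (x\ne r).$$

At each step, choose as *origin* any usable vertex $v^*$ of greatest exponent, and apply any one of the following rules that fits.

**Rule 1.** *If $v^*$ has an unlabelled exposed neighbor $w$, exchange the edges in and out of $M$ along $w,P(v^*)$. Erase all labels and exponents, and end the search.*

**Rule 2.** *If $v^*$ has an unlabelled matched neighbor $w$, give $w$ the label $[v^*,-]$ and the exponent $e(v^*)+1$. Give $\bar w$ the label $[-,w]$ and the exponent $e(v^*)+2$.*

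**Rule 3.** *If $v^*$ has an outer neighbor $w$ with $e(w)<e(v^*)$, write $P(v^*)=v_1,v_2,\dots$, and let $v_{k+1}$ be its first vertex of exponent at most $e(w)$. Relabel $v_1,\dots,v_k$ as follows. Set $f(v_1)=w$, and $f(v_j)=v_{j-1}$ for the other odd $j$, replacing any previous pointers. For even $j$, enter $v_{j-1}$ as the second component of $v_j$. Give all $k$ vertices the exponent $e(w)$.*

If no vertex is usable, the search *fails*. The set $J$ of labelled vertices is then deleted from the graph, and the set $M_J$ of matching edges within $J$ is stored. Searches continue while the remaining graph has at least two exposed vertices. The output consists of the stored edges and the matching of the remaining graph.

These are the rules of [1, Section 3], with two differences of wording. Balinski allows $e(w)=e(v^*)$ in Rule 3, but then $k=0$ and nothing happens, so we do not count this as a step. He also requires that $(v^*,w)\notin M$, and that $\bar w$ be unlabelled in Rule 2. Both conditions hold automatically by Lemma 1(a).

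## 4. VALIDITY OF ALGORITHM

A *stage* is the state of a search between steps. The *level* of a labelled vertex is $\ell(x)=\lceil e(x)/2\rceil$.

**Lemma 1.** *The following hold at every stage.*

(a) *Each labelled vertex $x\ne r$ has a mate of the same level, first labelled in the same step. At least one of $x,\bar x$ is outer, and $x$ is outer exactly when $\bar x$ has a pointer. Outer vertices have even exponents.*

(b) *For each outer $x$, the sequence $P(x)$ is a well-defined simple alternating path from $x$ to $r$. Its vertices in odd positions are outer, and levels do not increase along it.*

**Proof.** Rule 0 establishes these properties, and Rule 2 plainly preserves them. Consider Rule 3, and put $Q=\{v_1,\dots,v_k\}$. Since $e(w)$ is even, $Q$ consists of the vertices of $P(v^*)$ of level greater than $\ell(w)$. Hence $k$ is even and $Q$ is a union of matched pairs. After the step its vertices have both components and the exponent $e(w)$, so (a) persists.

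The paths $P(w)$ and $P(v_{k+1})$ have levels at most $\ell(w)$. They therefore avoid $Q$ and are unchanged. After the step, for $j\le k$,
$$
P(v_j)=\begin{cases}v_j,v_{j+1},\dots,v_k,\ P(v_{k+1})& (j\text{ odd}),\\ v_j,v_{j-1},\dots,v_1,\ P(w)& (j\text{ even}).\end{cases}\tag{1}
$$
These paths satisfy (b), and all their levels are now at most $\ell(w)$.

Any other path changes only if it met $Q$. Since $Q$ is a union of pairs, the path first met $Q$ in an odd position, say at $v_j$. The part before $v_j$ is unchanged, and by monotonicity its levels exceed $\ell(w)$. It is now followed by the path (1), whose levels do not exceed $\ell(w)$. The two parts are thus disjoint, and (b) persists. ∎

In particular, every relabelling strictly lowers the level of a vertex and leaves it with both components. A vertex labelled $[-,+]$ has therefore never been relabelled, and its level is positive.

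Given an integer $h\ge1$, call a labelled vertex *high* if its current level is at least $h$. Call a stage *quiet* if no high vertex is usable. The choice of origin gives the following fact.

(2) *If $b$ has the label $[-,+]$ and level $h$, then the stage just before $b$ was labelled was quiet.*

Indeed, the origin of that step had level $h-1$, and no usable vertex had a greater exponent.

**Lemma 2.** *Fix $h\ge1$ and a quiet stage, and call the vertices labelled by then old. At that stage and every later stage of the search:*

(a) *an old vertex which is still high has not been relabelled since the quiet stage;*

(b) *an old vertex which is high and outer has only old neighbors.*

**Proof.** At any stage (a) implies (b): the vertex was already high and outer at the quiet stage, and it was not usable then.

Suppose (a) first fails when Rule 3 relabels an old vertex $v_j$ and leaves it high. Just before this step, $w$ and $v_1,\dots,v_j$ are all high. If $1<i\le j$ and $v_i$ is old, then $v_{i-1}$ is old. For even $i$ this holds because they are mates, and for odd $i$ it follows from (b). Hence $v^*=v_1$ is old, and by (b) so is $w$.

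By (a), neither $v^*$ nor $w$ has changed since the quiet stage. At that stage, then, $v^*$ was high and outer, and had an outer neighbor of smaller exponent. So it was usable, a contradiction. ∎

**Theorem 1** (Balinski [1]). *For any graph on $m$ vertices, any initial matching, and any choices permitted by the rules, the algorithm stops with a maximum matching. It assigns or changes a label at most $m^2$ times in each search, and at most $m^3$ times in all.*

**Proof.** No level exceeds the number of uses of Rule 2 in the search, which is less than $m/2$. Since relabelling lowers the level, each vertex receives at most $m$ labels in a search. By Lemma 1, Rule 1 produces a matching which covers the root and every vertex covered before. Each search thus matches or deletes its root and exposes no vertex. There are at most $m$ searches, and the bounds follow.

Consider the end of a failed search in the current graph $G$. Let $I$ be the set of inner vertices, and let $C_1,\dots,C_t$ be the components of the subgraph induced by the outer vertices. No vertex is usable. Hence the level is constant on each $C_i$, and every edge meeting $J$ either meets $I$ or lies within some $C_i$.

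Call an outer vertex a *base* if it has no outer mate, that is, if it is the root or has the label $[-,+]$. We claim that each $C_i$ contains at most one base. Suppose it contains two, $a$ and $b$, with $a$ labelled first. Then $b\ne r$, so their common level $h$ is positive. Apply Lemma 2 to the quiet stage given by (2). The vertex $a$ is old, and all of $C_i$ is high and outer. By Lemma 2(b) and connectedness, all of $C_i$ is old. But $b$ is not old, and the claim follows.

Every vertex of $C_i$ other than a base has its mate in $C_i$. So $M$ has $\lfloor |C_i|/2\rfloor$ edges within $C_i$. The other edges of $M_J$ join the inner vertices to their outer mates. Therefore
$$|M_J|=|I|+\sum_i\lfloor |C_i|/2\rfloor .$$
No matching has more than $|I|$ edges meeting $I$, or more than $\lfloor |C_i|/2\rfloor$ edges within $C_i$. Thus no matching has more than $|M_J|$ edges meeting $J$, and
$$\nu(G)\le |M_J|+\nu(G-J).$$

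Apply this inequality to each failed search in turn. The matching of the last remaining graph leaves at most one vertex exposed, so it is maximum there. The output is therefore a maximum matching of the original graph. ∎

## 5. STRUCTURE OF LABELLED GRAPHS

The proof of validity is complete. We now recover Balinski's description of the intermediate stages.

The *paths of* a labelled vertex $x\neq r$ are $P(x)$, if $x$ is outer, and $P(\bar x)$ with its first vertex removed, if $x$ has a pointer. These are $p_2(x)$ and $p_1(x)$ in [1]. The only path of $r$ is $P(r)$. The *branch* $B(u)$ is the set of labelled vertices having a path that contains $u$. In particular, $u\in B(u)$.

**Theorem 2.** *At some stage, let $v$ have the label $[-,+]$, and let $u$ be a labelled vertex with $e(u)\ge e(v)$. If $B(u)$ and $B(v)$ are disjoint, and $y\in B(u)$ and $z\in B(v)$ are outer, then:*

(i) *if $y$ has an unlabelled neighbor, $z$ has no neighbor in $B(u)$; and if $z$ has an unlabelled neighbor, $y$ has no neighbor in $B(v)$;*

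(ii) *$y$ and $z$ are not adjacent.*

*If instead $B(u)$ and $B(v)$ meet, then:*

(iii) *$v$ lies on every path of $u$.*

Part (i) of [1, Theorem 4] assumes only that $y$, or $z$, is usable. That assumption is too weak. Take the vertices $0,1,\dots,9$, with $9$ isolated, the matching edges $12,34,56,78$, and the further edges $01,02,23,45,16,27,58$. A search from the root $0$ may run as follows.

| Origin | Rule | Vertices labelled | New exponents |
|---|---|---|---|
| 0 | 2 | 1, 2 | 1, 2 |
| 2 | 2 | 3, 4 | 3, 4 |
| 4 | 2 | 5, 6 | 5, 6 |
| 2 | 2 | 7, 8 | 3, 4 |
| 2 | 3, with $w=0$ | 2, 1 | 0, 0 |

The last two origins are legitimate, because the outer vertices of greater exponent then have only inner neighbors. Now put $v=4$ and $u=8$. Both have the label $[-,+]$ and exponent $4$, and the branches $B(v)=\{4,5,6\}$ and $B(u)=\{8\}$ are disjoint. The vertex $z=6$ is usable, since its neighbor $1$ has become outer with exponent $0$. Yet $y=8$ has the neighbor $5\in B(v)$. Interchanging $u$ and $v$ refutes the other half of the printed statement.

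To prove Theorem 2, fix $h=\ell(v)$. Call two labelled vertices *contemporary* if at no quiet stage was just one of them labelled. This is an equivalence relation, and mates are contemporary. Let $K$ be the class of $v$.

**Lemma 3.** *Two high vertices are contemporary if they are adjacent and both outer, or if they lie on a common path $P(x)$.*

**Proof.** The first case follows from Lemma 2(b). In the second, the high vertices form an initial segment of $P(x)$, so it suffices to treat consecutive ones. These are either mates or of the form $a,f(a)$, with $f(a)$ outer. Fix an earlier quiet stage. If $f(a)$ is old, then $a$ is old by Lemma 2(b). If $a$ is old, its pointer is unchanged by Lemma 2(a), so $f(a)$ is old. ∎

**Lemma 4.** *$B(v)=K\setminus\{\bar v\}$, and $v$ lies on every path of every vertex of this set.*

**Proof.** We show, by induction from the step which labelled $v$ to the present stage, that $v\in P(x)$ for every outer $x\in K$. Initially $K=\{v,\bar v\}$ and this is clear. Whenever the assertion holds, all of $K$ is high, and by Lemma 3 the part of $P(x)$ from $x$ to $v$ lies in $K$.

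Rule 2 adds to $K$ only if the preceding stage is not quiet. The origin is then high, and Lemma 3, applied to the new path, puts it in $K$. The new path ends with $P(v^*)$ and so contains $v$.

Rule 3 can affect the assertion only if it relabels a vertex of $K$. Then $v^*\in K$ by Lemma 3, so $v\in P(v^*)$. Since $v$ is not relabelled, it lies on $P(v_{k+1})$, and hence $w$ is high. By Lemma 3, $w\in K$, so $v\in P(w)$ as well. By the proof of Lemma 1, every path created or altered by the step ends with one of these two paths. This completes the induction.

It follows that $v$ lies on every path of every vertex of $K\setminus\{\bar v\}$. Conversely, if a path of $x$ contains $v$, then $x$ is high, and $x\in K$ by Lemma 3. Finally, the only path of $\bar v$ is $P(v)$ with $v$ removed, so $\bar v\notin B(v)$. ∎

**Proof of Theorem 2.** Since $e(u)\ge e(v)>e(\bar v)$, the vertex $u$ is high and differs from $\bar v$. By Lemmas 1 and 3, every vertex of $B(u)$ is high and contemporary with $u$. If the branches meet, then $u\in K$, and Lemma 4 gives (iii).

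If they are disjoint, then $u\notin K$ by Lemma 4. So at some quiet stage, all vertices of one of the two present branches were labelled, and no vertex of the other was. By Lemma 2(b), an outer vertex of the earlier branch has no unlabelled neighbor and no neighbor in the later branch. This gives (i) and (ii). ∎
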